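# Exact Convergence Rates for Wasserstein Synthetic Controls with Multivariate Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) estimates distributional synthetic control weights by minimizing the Wasserstein-1 distance plus an entropy penalty, and proves identification, consistency and, under a curvature condition, asymptotic normality. The curvature condition fails when the synthetic control matches the treated unit, which is the case in which the counterfactual is recovered. We develop the asymptotic theory for this case in every dimension $d\ge3$. The population weights equal the causal weights exactly when the penalty does not exceed an explicit threshold, and the sample criterion has a deterministic limit at scale $N^{-1/d}$. Two conclusions follow for every affinely independent donor pool with finite variances and positive densities on a common connected domain. With a fixed positive penalty below the threshold and non-uniform weights, the error has exact order $N^{-1/d}$. With a vanishing penalty, the error is $o_P(N^{-1/d})$, so the weights converge strictly faster than the empirical distributions from which they are computed.

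## 1 Introduction

The synthetic control method (Abadie et al., 2010) imputes the untreated outcome of a treated unit by a weighted average of donors, and Gunsilius (2023) extended it from means to distributions. Liu (2026) proposed to mix the donor laws themselves, choosing the weights to minimize the Wasserstein-1 distance plus an entropy penalty of size $\eta$. One attraction of this estimator is that it accepts multivariate outcomes.

Liu shows that the population criterion has a unique minimizer $\lambda^*$ and that the estimator is consistent for it. Two questions remain. The penalized minimizer need not be the weight vector $\lambda^0$ that recovers the counterfactual. In addition, Liu's normality theorem requires a twice differentiable criterion, whereas the criterion has a corner at an exact match. In the setting of Liu's counterfactual recovery theorem, the theory therefore stops at consistency.

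We sharpen both the identification theorem and the consistency theorem. We show that $\lambda^*=\lambda^0$ if and only if $\eta\le\eta_0$, for an explicit $\eta_0>0$. Our main result concerns $N$ observations per unit in dimension $d\ge3$, with penalties $\eta_N\to\eta<\eta_0$. For non-uniform $\lambda^0$,

$$
|\hat\lambda_N-\lambda^0|\asymp N^{-1/d}\quad\text{if }\eta>0,
\qquad
|\hat\lambda_N-\lambda^0|=o_P(N^{-1/d})\quad\text{if }\eta=0 .
$$

Both statements hold at every fixed design that satisfies our assumptions. The first shows that no amount of smoothness restores a root-$N$ limit under a fixed penalty. The second improves on the Wasserstein rate without any smoothness.

The intuition is as follows. The corner of the population criterion holds the minimizer at $\lambda^0$ against a small penalty. In the sample, the critic has a limited slope, which it must divide between fitting noise and detecting a mismatch. This rounds off the corner over a window of width $N^{-1/d}$, and a fixed penalty pushes the minimizer across a fixed fraction of the window. The hardest step is to prove that the rounded bottom has no flat part.

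Section 2 discusses earlier work. Section 3 sets out the framework, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Literature Review

Apart from Liu (2026), the closest statistical work is Bernton et al. (2019). They derive a root-$N$ limit for minimum Wasserstein-1 estimators in dimension one. They leave higher dimensions open and raise the possibility of a bias of order $N^{-1/d}$. We settle whether such a bias occurs for mixtures with sampled components.

The triangle inequality and the bounds of Dudley (1969) and Fournier and Guillin (2015) give the rate $O_P(N^{-1/d})$ in our setting. We know of no published improvement of this rate, and of no published lower bound that holds design by design. Bigot et al. (2022) bound the excess risk of transport estimators of mixture proportions, with quadratic cost and with entropy placed on the transport plan. Root-$N$ rates are available after changing the criterion, for example by slicing (Nadjahi et al., 2019) or smoothing (Goldfeld et al., 2020).

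At the true weights, the sample criterion is a random matching cost. Its limit has been studied by Dobrić and Yukich (1995), Barthe and Bordenave (2013) and Goldman and Trevisan (2021). Huesmann and Wachtel (2026) proved that the limiting constants for different boundary conditions agree. We need the limit as a function of the weights, together with its shape.

Our derivation of this limit follows the cell-problem method of stochastic homogenization (Dal Maso and Modica, 1986). Gladbach et al. (2024) apply that method to flows on random graphs. To exclude a flat part, we compare bulk fluctuations with the influence of the exterior of a box, an idea due to Aizenman and Wehr (1990). Krishnan and Ray (2024) use local modifications to rule out coexisting ground states in a lattice matching model. Our additional ingredient is a bound on the exterior influence by the diameter of the box.

## 3 The Econometric Framework

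### 3.1 Setup and Notation

Fix a pre-treatment period. Unit $1$ is treated and units $2,\dots,J+1$ are donors, where $J\ge2$. Their outcome laws are $P_1,\dots,P_{J+1}$ on $\mathbb R^d$, with $d\ge3$. We observe independent i.i.d. samples of size $N$, with empirical measures $\hat P_j$.

Let $\Delta^{J-1}$ be the simplex of donor weights and let $H=\{h\in\mathbb R^J:\sum_jh_j=0\}$. For $h\in\mathbb R^J$, write $P_h=\sum_{j\ge2}h_jP_j$, and define $\hat P_h$ likewise.

Let $\mathcal F$ be the set of 1-Lipschitz functions on Euclidean $\mathbb R^d$ that vanish at $0$. Let $\mathcal F^\circ$ consist of those with Lipschitz constant below $1$. For a signed measure $\mu$, put $\langle f,\mu\rangle=\int f\,d\mu$ and $\|\mu\|=\sup_{f\in\mathcal F}\langle f,\mu\rangle$. By Kantorovich–Rubinstein duality, $W_1(P,P')=\|P-P'\|$.

**Assumption 1 (Exact Matching).** $P_1=P_{\lambda^0}$ for some $\lambda^0\in\Delta^{J-1}$ with positive coordinates.

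**Assumption 2 (Affine Independence).** If $h\in H$ and $P_h=0$, then $h=0$.

**Assumption 3 (Densities).** The donors have finite second moments. They have densities $p_j$ that are positive almost everywhere on a common connected open set $\Omega$ and vanish outside it.

The first two assumptions are Liu's matching and independence conditions, with interior weights. Under Assumption 2, $h\mapsto\|P_h\|$ is a norm on $H$. We write $p=(p_1,\dots,p_{J+1})$, where $p_1=\sum_{j\ge2}\lambda_j^0p_j$.

### 3.2 Estimation and Aggregation

The population and sample criteria are

$$
\mathcal Q_\eta(\lambda)=W_1(P_\lambda,P_1)+\eta\sum_j\lambda_j\log\lambda_j,
\qquad
\hat{\mathcal Q}_N(\lambda)=W_1(\hat P_\lambda,\hat P_1)+\eta_N\sum_j\lambda_j\log\lambda_j ,
$$

where $\eta_N\ge0$ is deterministic. Let $\hat\lambda_N$ be any estimator in $\Delta^{J-1}$ that minimizes $\hat{\mathcal Q}_N$ up to an error $o_P(N^{-1/d})$. The exact minimizer with constant $\eta_N$ is the estimator in Liu's consistency theorem.

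With several pre-treatment periods $t\le T_0$, the period estimates are combined as $\bar\lambda_N=\sum_tw_t\hat\lambda_{N,t}$, for fixed $w_t\ge0$ summing to one.

## 4 Mathematical Properties

### 4.1 Identification

Define

$$
b=(\log\lambda_j^0)_{j\ge2},\qquad \eta_0=\inf\{\|P_h\|:h\in H,\ b\cdot h=1\}\in(0,\infty].
$$

The threshold is infinite exactly when $\lambda^0$ is uniform.

**Theorem 1 (Exact Identification).** *Under Assumptions 1–3, $\lambda^0$ is the unique minimizer of $\mathcal Q_\eta$ if $0\le\eta\le\eta_0$, and it is not a minimizer if $\eta>\eta_0$. For every $\eta\ge0$, $\mathcal Q_\eta$ fails to be differentiable at $\lambda^0$.*

*Proof.* See Appendix A.

This is an instance of exact regularization in convex programming (Friedlander and Tseng, 2007). For two donors $\mathcal N(0,I)$ and $\mathcal N(v,I)$, the threshold is $\eta_0=|v|/|\log(\lambda_2^0/\lambda_3^0)|$.

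### 4.2 The Limit of the Sample Criterion

Give a point from unit $j$ the mass $m_j$, where $m_1=1$ and $m_j=-\lambda_j^0$ for $j\ge2$. For $\rho\in[0,\infty)^{J+1}$, let $\Pi_j$ be independent Poisson processes on $\mathbb R^d$ with intensities $\rho_j$, and put $\xi=\sum_jm_j(\Pi_j-\rho_j\,dx)$.

For a closed cube $Q$ and a vector $|q|<1$, let $\mathcal A_q(Q)$ be the set of functions $u$ that vanish outside $Q$ and for which $u(x)+q\cdot x$ is 1-Lipschitz on $\mathbb R^d$. Define

$$
V_q(Q)=\max_{u\in\mathcal A_q(Q)}\langle u,\xi\rangle,
\qquad
\sigma(\rho,q)=\lim_{L\to\infty}L^{-d}\,\mathbb EV_q([0,L]^d).
$$

Appendix B shows that the limit exists. It is the value per unit volume that a critic with average slope $q$ can extract from noise.

For $f\in\mathcal F^\circ$ and $h\in H$, set

$$
\mathcal E(f)=\int\sigma(p(x),\nabla f(x))\,dx,
\qquad
\Phi(h)=\sup_{f\in\mathcal F^\circ}\{\mathcal E(f)-\langle f,P_h\rangle\}.
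$$

The sample transport cost at $\lambda^0+N^{-1/d}h$, multiplied by $N^{1/d}$, is

$$
\Phi_N(h)=\big\|N^{1/d}(\hat P_1-\hat P_{\lambda^0})-\hat P_h\big\| .
$$

**Theorem 2 (Scaling Limit).** *Under Assumptions 1–3, $\Phi_N\to\Phi$ in probability, uniformly on bounded subsets of $H$.*

*Proof.* See Appendix B.

Call $\rho$ *balanced* if all its coordinates are positive and $\sum_jm_j\rho_j=0$. The vector $p(x)$ is balanced for almost every $x\in\Omega$.

**Proposition 1 (Shape of the Cell Value).** *Let $\rho$ be balanced and let $|q|<1$.*

*(a) $\sigma(\rho,q)\le\sigma(\rho,0)-c(\rho)|q|^2$, where $c(\rho)$ is positive and continuous in $\rho$.*

*(b) $\sigma(\rho,tq)=\sigma(\rho,0)+o(t)$ as $t\to0$.*

*Proof.* See Appendix C.

Part (a) implies that $\Phi$ has no corner at $0$. Part (b) implies that $0$ is its only minimizer.

### 4.3 Exact Rates

**Theorem 3 (Exact Rates).** *Let Assumptions 1–3 hold and let $\eta_N\to\eta\in[0,\eta_0)$. The deterministic set*

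$$
\mathcal M_\eta=\operatorname*{argmin}_{h\in H}\{\Phi(h)+\eta\,b\cdot h\}
$$

*is nonempty, compact and convex, and*

$$
\operatorname{dist}\big(N^{1/d}(\hat\lambda_N-\lambda^0),\,\mathcal M_\eta\big)\xrightarrow{p}0 .
$$

*(i) If $\eta=0$ or $\lambda^0$ is uniform, then $\mathcal M_\eta=\{0\}$. Hence $\hat\lambda_N-\lambda^0=o_P(N^{-1/d})$.*

*(ii) Otherwise there are constants $c,C>0$ such that, with probability tending to one,*

$$
cN^{-1/d}\le|\hat\lambda_N-\lambda^0|\le CN^{-1/d}
\qquad\text{and}\qquad
b\cdot(\hat\lambda_N-\lambda^0)\le-cN^{-1/d}.
$$

*(iii) In case (ii), for all but countably many $\eta$, the scalar $N^{1/d}\,b\cdot(\hat\lambda_N-\lambda^0)$ converges in probability to a negative constant. For these $\eta$ and $J=2$, $N^{1/d}(\hat\lambda_N-\lambda^0)$ converges in probability to a nonzero vector.*

*Proof.* See Appendix D.

**Remark 1 (Asymptotic Normality).** In case (ii), $\lambda^*=\lambda^0$ and $\sqrt N|\hat\lambda_N-\lambda^*|\to\infty$ in probability. The curvature assumption in Liu's normality theorem fails here by Theorem 1, and the conclusion of that theorem fails for $\hat\lambda_N$ as well, even with Gaussian donors. The slow rate is a property of the criterion: mixture weights can be estimated at rate $N^{-1/2}$ by matching finitely many moments (see Hall, 1981).

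Averaging over periods does not remove the bias.

**Corollary 1 (Counterfactual Means).** *Suppose Assumptions 1–3 hold in each pre-treatment period with the same $\lambda^0$, and $\eta_N\to\eta$, where $\eta$ is below each period's threshold. In a post-treatment period $t$, suppose the donor laws are affinely independent, each is observed through an i.i.d. sample of size $N$, and the counterfactual law is $P_{\lambda^0,t}$. Put*

$$
e_N(\varphi)=\langle\varphi,\hat P_{\bar\lambda_N,t}-P_{\lambda^0,t}\rangle .
$$

*In case (i), $e_N(\varphi)=o_P(N^{-1/d})$ for every bounded measurable $\varphi$. In case (ii), there are a bounded Lipschitz $\varphi$ and $c>0$ such that $e_N(\varphi)\le-cN^{-1/d}$ with probability tending to one.*

*Proof.* See Appendix D.

## 5 Conclusion

A small entropy penalty causes no bias in the population, but for non-uniform weights it causes a bias of exact order $N^{-1/d}$ in the sample. Letting the penalty vanish, however slowly, removes this term and gives a strictly faster rate.

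Our results are pointwise in the design and do not cover $d\le2$. We have not quantified the $o_P(N^{-1/d})$ term, and we have not shown that $\mathcal M_\eta$ is always a single point.

## Appendix A: Proof of Theorem 1 (Exact Identification)

For $\lambda=\lambda^0+h\in\Delta^{J-1}$,

$$
\mathcal Q_\eta(\lambda)-\mathcal Q_\eta(\lambda^0)=\|P_h\|+\eta\,b\cdot h+\eta\,\mathrm{KL}(\lambda\,|\,\lambda^0).
$$

The Kullback–Leibler divergence is positive for $h\ne0$ and is $O(|h|^2)$. The first two terms are positively homogeneous, and their sum is nonnegative on $H$ exactly when $\eta\le\eta_0$. This proves the claims about the minimizer, with uniqueness at $\eta=0$ coming from Assumption 2. The norm $\|P_h\|$ is not differentiable at $0$, while the other terms are. ∎

## Appendix B: Proof of Theorem 2 (Scaling Limit)

### B.1 Moment Bounds

For a vector $\rho$ of nonnegative integrable functions, put

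$$
\xi_N^\rho=N^{1/d-1}\sum_jm_j(\Pi_j-N\rho_j\,dx),
$$

where the $\Pi_j$ are now independent Poisson processes with intensities $N\rho_j$. For intensity vectors, $|\cdot|$ denotes the $\ell^1$ norm. If a cube of side $\ell$ contains the Borel set $A$ and the point $x_0$, then

$$
\mathbb E\sup_{\operatorname{Lip}f\le1,\ f(x_0)=0}\langle f1_A,\xi_N^\rho\rangle\le C\ell\Big(\int_A|\rho|\Big)^{1-1/d}. \tag{1}
$$

This is the usual chaining bound. Consider one centered process with expected count $n$ in $A$. If $n\le1$, its expected supremum is at most $C\ell n$. Otherwise, approximate $f$ successively by its values at the centers of dyadic subcubes. Cauchy–Schwarz gives the bound

$$
C\ell\Big(\sum_{k=0}^{k_0}2^{-k}2^{kd/2}n^{1/2}+2^{-k_0}n\Big),
$$

which is at most $C\ell n^{1-1/d}$ when $2^{k_0}\asymp n^{1/d}$.

Let $A_0=[-1,1]^d$ and $A_k=2^kA_0\setminus2^{k-1}A_0$, and put $D(\rho)=\sum_{k\ge0}2^k(\int_{A_k}|\rho|)^{1-1/d}$. Couple the processes for $\rho$ and $\rho'$ by sharing parts of intensity $N\min(\rho_j,\rho'_j)$. Applying (1) to the unshared parts on each $A_k$ gives

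$$
\mathbb E\|\xi_N^\rho-\xi_N^{\rho'}\|\le CD(\rho-\rho'). \tag{2}
$$

Second moments give $D(p)\le C\sum_k2^{-k(1-2/d)}<\infty$. Hence $p$ can be approximated in $D$ by nonnegative, compactly supported dyadic step functions.

The Poincaré inequality for a Poisson process with intensity measure $\mu$ states that $\operatorname{Var}F\le\mathbb E\int(F(\Pi+\delta_x)-F(\Pi))^2\,\mu(dx)$ (Last and Penrose, 2017, Theorem 18.7). For a class $\mathcal G$ of functions uniformly bounded on the support of $\rho$, it yields

$$
\operatorname{Var}\sup_{g\in\mathcal G}\langle g,\xi_N^\rho\rangle=O(N^{2/d-1})\to0. \tag{3}
$$

In particular, $\langle g,\xi_N^\rho\rangle\to0$ in $L^2$ for each fixed bounded $g$.

### B.2 The Cell Problem

Let $\rho$ be constant. By (1), $0\le\mathbb EV_q(Q)\le C|\rho|^{1-1/d}|Q|$. Admissible functions on non-overlapping subcubes add up to an admissible function on $Q$, so $V_q$ is superadditive. Hence the limit defining $\sigma$ exists and equals the supremum over $L$.

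The constraint is jointly convex in $(u,q)$, so $\sigma(\rho,\cdot)$ is concave, and therefore continuous, on the open unit ball. Reflection through the center of $Q$ shows that it is even. It is therefore maximal at $0$. The coupling above gives

$$
|\sigma(\rho,q)-\sigma(\rho',q)|\le C|\rho-\rho'|^{1-1/d}. \tag{4}
$$

If a function $\rho$ equals the constant $\rho_Q$ on $Q$, then dilation by $N^{1/d}$ and (3) give

$$
\max_{u\in\mathcal A_q(Q)}\langle u,\xi_N^\rho\rangle\xrightarrow{p}|Q|\,\sigma(\rho_Q,q). \tag{5}
$$

### B.3 Passage to the Limit

**Step 1: Reductions.** Replacing each sample size by an independent Poisson variable of mean $N$ adds or removes $O(\sqrt N)$ points on average. By Assumption 1, we can therefore couple $N^{1/d}(\hat P_1-\hat P_{\lambda^0})$ with $\xi_N^p$ at expected distance $O(N^{1/d-1/2})$. Also $\|\hat P_j-P_j\|\to0$ in probability. Thus $\Phi_N(h)=\|\xi_N^p-P_h\|+o_P(1)$.

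The functions $\Phi_N$ have $O_P(1)$ Lipschitz constants, so pointwise convergence suffices. Fix $h$ and put $\mu=-P_h$. Let $\mathcal E_\rho$ be $\mathcal E$ with $p$ replaced by $\rho$. We must prove, for $\rho=p$, that

$$
\|\xi_N^\rho+\mu\|\xrightarrow{p}\sup_{f\in\mathcal F^\circ}\{\mathcal E_\rho(f)+\langle f,\mu\rangle\}. \tag{6}
$$

Hölder's inequality gives $\int|\rho-\rho'|^{1-1/d}\le CD(\rho-\rho')$. By (2) and (4), it is enough to prove (6) when $\rho$ is constant on each of finitely many dyadic cubes and vanishes outside their union $G$.

**Step 2: Lower bound.** By mollification, the supremum in (6) may be restricted to $f\in C^1$. Fix such an $f$ and $\epsilon>0$. Divide $G$ into dyadic cubes $Q$ of side $\ell$ so small that $|\nabla f-q_Q|\le\epsilon$ on $Q$, where $q_Q$ is the gradient at the center.

Let $u$ be the sum of the maximizers in (5) with slopes $q_Q$. Then $|u|\le\ell$ and $(f+u)/(1+\epsilon)\in\mathcal F$. Therefore

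$$
(1+\epsilon)\|\xi_N^\rho+\mu\|\ge\sum_Q|Q|\,\sigma(\rho_Q,q_Q)+\langle f,\mu\rangle-\ell\,|\mu|(\mathbb R^d)-o_P(1).
$$

Let $\ell\to0$ and then $\epsilon\to0$.

**Step 3: Upper bound.** Fix $s\in(0,1)$, $\epsilon>0$ and $f\in s\mathcal F$. Let $\kappa$ be the reciprocal of a large integer, and again divide $G$ into dyadic cubes of side $\ell$. Now let $q_Q$ be the average of $\nabla f$ on $Q$, and let $a_Q$ be the affine function with slope $q_Q$ that equals $f$ at the center.

Call $Q$ *good* if $\sup_Q|f-a_Q|\le(1-s)\kappa\ell/2$. By the differentiation theorems of Rademacher and Lebesgue, as $\ell\to0$ the volume of the other cubes tends to $0$ and $\sum_Q|Q|\sigma(\rho_Q,q_Q)\to\mathcal E_\rho(f)$.

For good $Q$, put $\chi_Q=\min\{1,\operatorname{dist}(\cdot,Q^c)/(\kappa\ell)\}$, and put $\chi_0=1-\sum_{Q\text{ good}}\chi_Q$. Consider the functions $g\in s\mathcal F$ with

$$
\sup_G|g-f|<(1-s)\kappa\ell/2,\qquad\langle g-f,\mu\rangle<\epsilon .
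$$

They form a neighborhood $\mathcal U$ of $f$ for locally uniform convergence. Decompose

$$
g=\sum_{Q\text{ good}}\chi_Q(g-a_Q)+\chi_0(g-f)+\Big[\chi_0f+\sum_{Q\text{ good}}\chi_Qa_Q\Big].
$$

The bracket is a fixed function, so its pairing with $\xi_N^\rho$ is $o_P(1)$. Each $\chi_Q(g-a_Q)$ belongs to $\mathcal A_{q_Q}(Q)$, because

$$
|\chi_Q\nabla g+(1-\chi_Q)q_Q+(g-a_Q)\nabla\chi_Q|\le s+(1-s)=1 .
$$

On $G$, the middle term is bounded, is 3-Lipschitz on each cube, and vanishes outside the union $E$ of the bad cubes and the boundary layers of the good ones. Tile $E$ by cubes of side $\kappa\ell$. On each tile, subtract the value at a corner and apply (1). The subtracted constants contribute $o(1)$ in expectation. By (3), the middle term contributes at most $C_\rho|E|+o_P(1)$, uniformly over $\mathcal U$.

Taking $\kappa$ and then $\ell$ small, and using (5), we obtain

$$
\sup_{g\in\mathcal U}\langle g,\xi_N^\rho+\mu\rangle\le\mathcal E_\rho(f)+\langle f,\mu\rangle+2\epsilon+o_P(1).
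$$

Finitely many such neighborhoods cover the compact set $s\mathcal F$. Hence $s\|\xi_N^\rho+\mu\|$ is at most the right side of (6) plus $2\epsilon+o_P(1)$. Let $\epsilon\to0$ and $s\to1$. ∎

## Appendix C: Proof of Proposition 1 (Shape of the Cell Value)

Fix a balanced $\rho$ and write $\sigma(q)=\sigma(\rho,q)$. The centering terms cancel, so $\xi=\sum_jm_j\Pi_j$. An ordered pair $(x,y)$ of distinct points is *tight* for $f$ if $f(x)-f(y)=|x-y|$. We write $\operatorname{osc}$ for supremum minus infimum.

### C.1 Proof of Part (a)

Let $\xi^\pm$ be obtained from $\xi$ by translating the positive atoms by $\pm v$. Both have the law of $\xi$. Let $u_\pm$ attain $V_{\pm q}(Q)$ for $\xi^\pm$. Their average $\bar u$ is 1-Lipschitz.

Let $Y$ consist of the negative atoms and the complement of the interior of $Q$, and define

$$
u(z)=\min_{y\in Y}\{\bar u(y)+|z-y|\}.
$$

Then $u=\bar u$ on $Y$, and $u\in\mathcal A_0(Q)$. For a positive atom $x$ and $y\in Y$, the Lipschitz bounds on $u_\pm(z)\pm q\cdot z$ give

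$$
\tfrac12\{u_+(x+v)+u_-(x-v)\}+q\cdot v
\le\bar u(y)+\tfrac12(|x-y+v|+|x-y-v|)
\le\bar u(y)+\sqrt{|x-y|^2+|v|^2}.
$$

Consequently

$$
u(x)\ge\tfrac12\{u_+(x+v)+u_-(x-v)\}+q\cdot v-\min\Big\{|v|,\frac{|v|^2}{\operatorname{dist}(x,Y)}\Big\}.
$$

Sum over the positive atoms within distance $|v|$ of $Q$, and add the contributions of the negative atoms. Take expectations, divide by $|Q|$ and let $Q$ grow. The effect of $\partial Q$ on the last term vanishes, and we obtain

$$
\sigma(0)\ge\sigma(q)+\rho_1(q\cdot v-\alpha|v|^2).
$$

Here $\alpha=C_d(\sum_{j\ge2}\rho_j)^{1/d}$ is the expected reciprocal distance from the origin to the nearest negative atom. The choice $v=q/(2\alpha)$ gives $c(\rho)=\rho_1/(4\alpha)$. ∎

### C.2 A Rigidity Lemma

**Lemma 1.** *Let $I\subset\mathbb R^d$ be a compact arc, $F\subset I$ a finite set, $\phi$ a 1-Lipschitz function and $\delta>0$. There are a finite set $S$ with $F\subset S\subset I$ and a 1-Lipschitz $g:S\to\mathbb R$ such that $|g-\phi|\le\delta$ and the tight pairs of $g$, viewed as undirected edges, connect $S$.*

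*Proof.* Enlarge $F$ to a $\delta/4$-net of $I$. Choose $S\supset F$ so that consecutive points along the arc are within $\delta/(4|F|)$ of each other. Let $g$ be an extreme point of the polytope of 1-Lipschitz functions on $S$ that equal $\phi$ on $F$. Then $|g-\phi|\le\delta/2$.

Every component of the tight graph meets $F$, since otherwise $g$ could be shifted in both directions on that component. So there are at most $|F|$ components. While the graph is disconnected, raise $g$ on one component until a new pair becomes tight. Each raise is at most $\delta/(2|F|)$ and reduces the number of components. ∎

### C.3 Proof of Part (b)

Suppose that (b) fails. By concavity and evenness, there are a unit vector $e$ and $c>0$ with

$$
\sigma(\pm te)\le\sigma(0)-ct,\qquad0<t<1. \tag{7}
$$

Step 1 uses (7) to construct two optimal transport plans with opposite mean flux. Steps 2–5 show that the difference of their costs is nearly insensitive to the points in a large box. Step 6 shows that this is incompatible with the opposite fluxes.

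We first recall the finite form of Kantorovich duality. For a finitely supported signed measure $\omega$ in the interior of $Q$, let

$$
T_q(\omega)=\max\{\langle f,\omega\rangle:\operatorname{Lip}f\le1,\ f(x)=q\cdot x\text{ outside }Q\}.
$$

A maximizer is called an *optimal potential*.

A *plan* $\pi$ is a finite family of directed edges $(x,y)$ with weights $\pi_{xy}>0$. The start $x$ is a positive atom or a point of $\partial Q$. The end $y$ is a negative atom or a point of $\partial Q$. At least one endpoint is an atom, and the total weight at each atom is its absolute mass.

The unit cost of an edge is $|x-y|-q\cdot x\,1_{x\in\partial Q}+q\cdot y\,1_{y\in\partial Q}$. The minimum cost of a plan is $T_q(\omega)$. A plan and an admissible $f$ are both optimal if and only if all edges of the plan are tight for $f$.

For a plan $\pi$ and a 1-Lipschitz $g$, define the length, flux and slack by

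$$
\operatorname{len}\pi=\sum\pi_{xy}|x-y|,\qquad
\operatorname{flux}\pi=\sum\pi_{xy}(x-y),\qquad
\operatorname{sl}(\pi,g)=\sum\pi_{xy}\{|x-y|-g(x)+g(y)\}.
$$

Every term of the slack is nonnegative. If $g(x)=u(x)+q'\cdot x$ with $u\in\mathcal A_{q'}(Q)$, then

$$
\operatorname{sl}(\pi,g)=\operatorname{len}\pi-q'\cdot\operatorname{flux}\pi-\langle u,\omega\rangle. \tag{8}
$$

**Step 1: Two nearly compatible solutions.** Fix $\ell$ with $\mathbb EV_0([0,\ell]^d)\ge(\sigma(0)-c/4)\ell^d$. Let $K$ be a positive integer, to be chosen last. Put $B=[0,K\ell]^d$ and $R=\operatorname{diam}B$.

Let $t_n=2^{-n}$. Take cubes $Q_n$ tiled by translates of $B$, with $|Q_n|\to\infty$ and $\mathbb EV_0(Q_n)\ge(\sigma(0)-t_n^2)|Q_n|$. Place $Q_n$ at random, independently of $\xi$, so that $B$ is a uniformly chosen tile.

Write $T_n^\pm$ for $T_{\pm t_ne}$ on $Q_n$. Select optimal pairs $(f_n^\pm,\pi_n^\pm)$ for $\xi|_{Q_n}$ measurably, in coordinates attached to $Q_n$. For any sum over tiles, the expected contribution of $B$ is then $|B|/|Q_n|$ times the expected total.

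By (8),

$$
\operatorname{len}\pi_n^\pm\mp t_ne\cdot\operatorname{flux}\pi_n^\pm=V_{\pm t_ne}(Q_n),
\qquad
\operatorname{len}\pi_n^\pm\ge V_0(Q_n).
$$

Since $\mathbb EV_q(Q_n)\le\sigma(q)|Q_n|$, inequality (7) gives

$$
\mathbb E\operatorname{len}\pi_n^\pm\le\frac{\sigma(0)}{1-t_n}|Q_n|,
\qquad
\pm e\cdot\mathbb E\operatorname{flux}\pi_n^\pm\ge(c-t_n)|Q_n|. \tag{9}
$$

Identity (8) also gives

$$
\operatorname{sl}(\pi_n^+,f_n^-)+\operatorname{sl}(\pi_n^-,f_n^+)=2t_n\,e\cdot(\operatorname{flux}\pi_n^+-\operatorname{flux}\pi_n^-).
$$

Let $\Gamma_n$ be the part of $\operatorname{sl}(\pi_n^+,f_n^-)$ that comes from edges joining two atoms in $B$. Then $\mathbb E\Gamma_n\le Ct_n|B|$, so $\Gamma_n\to0$ almost surely.

The points in $B$ are independent of the exterior points and of the placements. Every vector of counts by type has positive probability. By Fubini's theorem, the following therefore holds for almost every exterior and sequence of placements:

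> For every vector of counts and Lebesgue-almost every choice of positions in $B$, we have $\Gamma_n\to0$.

Call a configuration in $B$ with this property *regular*.

**Step 2: Edges leaving $B$ are short.** The laws of $(\xi,f_n^\pm-f_n^\pm(0))$ are tight. Pass to a subsequence along which they converge, and let $(\xi,f)$ be either limit. Uniform placement makes $(\xi,\nabla f)$ stationary under $K\ell\mathbb Z^d$.

By (9), the sum over atoms in $B$ of the length of the shortest incident edge has bounded expectation. Moreover, $\partial Q_n$ recedes from $B$ in probability. Hence, in the limit, every atom forms a tight pair with another atom.

By the ergodic theorem, $f(rx)/r\to\bar q\cdot x$ locally uniformly as $r\to\infty$. Here $\bar q$ is the conditional expectation of $|B|^{-1}\int_B\nabla f$ given the invariant $\sigma$-field. On the event $|\bar q|=1$, the bound $|\nabla f|\le1$ forces $\nabla f=\bar q$ almost everywhere, so all tight pairs are parallel. Almost surely, no two distinct unordered pairs of Poisson points are parallel. Thus $|\bar q|<1$ almost surely.

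Let $G_{n,r}$ be the event that $\{|x|\le r\}$ lies in the interior of $Q_n$ and that

$$
\max_{|x|=r}|f_n^\pm(x)-f_n^\pm(0)|<r-4R
$$

for both signs. The portmanteau theorem gives

$$
\lim_{r\to\infty}\liminf_{n\to\infty}\mathbb P(G_{n,r})=1. \tag{10}
$$

Put $\bar m=\xi(B)$ and $\xi_{\rm out}=\xi|_{Q_n\setminus B}$. We claim that on $G_{n,r}$, for every finitely supported $\zeta$ on $B$ of total mass $\bar m$, no optimal plan for $T_n^\pm(\xi_{\rm out}+\zeta)$ has an edge between $B$ and $\{|x|\ge r\}$.

To prove this, let $f=f_n^\pm$, let $f'$ be optimal for $\xi_{\rm out}+\zeta$, and put $g=f'-f$. Let $\tau$ be the projection of $\mathbb R$ onto $[\min_Bg,\max_Bg]$, and put $\tilde g=\tau\circ g-\tau(0)$. Both $f+\tilde g$ and $f'-\tilde g$ are admissible, since almost everywhere each has gradient $\nabla f$ or $\nabla f'$.

Optimality of $f$ gives $\langle g-\tilde g,\xi|_{Q_n}\rangle\le0$. The function $g-\tilde g$ is constant on $B$, so the same inequality holds for $\xi_{\rm out}+\zeta$. Hence $\tilde f=f+\tilde g$ is optimal for $\xi_{\rm out}+\zeta$.

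Since $\operatorname{osc}\tilde g\le2R$, for $z\in B$ and $|x|=r$ we have

$$
|\tilde f(x)-\tilde f(z)|<(r-4R)+R+2R\le|x-z| .
$$

Every subsegment of a tight edge is tight, so the claim follows.

**Step 3: Finitely many exterior variables.** In Steps 3–5, fix $r$ and a realization for which almost all configurations in $B$ are regular. Consider only those $n$ for which $G_{n,r}$ holds.

Let $Y$ be the finite set of atoms of $\xi$ in $\{|x|<r\}\setminus B$. Let $\Theta$ be the set of $\theta\in\mathbb R^Y$ such that each $\theta_y$ lies between $0$ and $\xi(\{y\})$, and $\sum_y\theta_y=-\bar m$. For $a\in\mathbb R^Y$, define

$$
U_n^\pm(a)=\min_{\theta\in\Theta}\Big\{T_n^\pm\Big(\xi_{\rm out}-\sum_y\theta_y\delta_y\Big)+\theta\cdot a\Big\}.
$$

For a closed set $S\subset B$ and a continuous function $\phi$, put

$$
a_y^S(\phi)=
\begin{cases}
\min_{z\in S}\{\phi(z)+|y-z|\},&y\text{ positive},\\
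\max_{z\in S}\{\phi(z)-|y-z|\},&y\text{ negative},
\end{cases}
\qquad
\Psi_n^\pm(\phi)=U_n^\pm(a^B(\phi)).
$$

Both $U_n^\pm$ and $\Psi_n^\pm$ are concave and $|Y|$-Lipschitz in the supremum norm. Adding a constant $s$ to the argument changes either by $-\bar ms$. We write $\partial$ for the superdifferential, and we omit the sign when a statement holds for both.

Let $(f,\pi)$ be optimal for $\xi_{\rm out}+\zeta$, where $\zeta(B)=\bar m$. Let $\theta_y(\pi)$ be the weight of the edges between $y$ and $B$, taken with the sign of $y$. By Step 2, $\theta(\pi)\in\Theta$.

Suppose $S$ contains the support of $\zeta$, and put $a=a^S(f)$. For every $\theta\in\Theta$,

$$
T_n\Big(\xi_{\rm out}-\sum_y\theta_y\delta_y\Big)+\theta\cdot a
\ge\langle f,\xi_{\rm out}\rangle+\sum_y\theta_y(a_y-f(y))
\ge\langle f,\xi_{\rm out}\rangle .
$$

Both inequalities are equalities at $\theta(\pi)$. Indeed, the edges with no endpoint in $B$ form a tight plan for the remaining measure, and a tight edge between $y$ and $S$ forces $a_y=f(y)$. Therefore

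$$
U_n(a^S(f))=\langle f,\xi_{\rm out}\rangle,
\qquad
\theta(\pi)\in\partial U_n(a^S(f)). \tag{11}
$$

For any 1-Lipschitz $\phi$ on $B$, the quantity $\theta(\pi)\cdot a^B(\phi)+\langle\phi,\zeta\rangle$ is at most the cost of the edges with an endpoint in $B$, as one checks edge by edge. Together with (11), this gives

$$
T_n^\pm(\xi_{\rm out}+\zeta)=\max_{\phi\in\operatorname{Lip}_1(B)}\{\Psi_n^\pm(\phi)+\langle\phi,\zeta\rangle\}, \tag{12}
$$

and every optimal potential attains the maximum.

**Step 4: The two exterior responses differ by at most one unit of mass.** From any subsequence, extract a further one along which $U_n^\pm-U_n^\pm(0)$ converges locally uniformly to $U^\pm$. Put $\Psi^\pm=U^\pm\circ a^B$.

By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set (Phelps, 1993, Theorem 1.20). So $\Psi^+$, $\Psi^-$ and all the $a_y^B$ are simultaneously differentiable at a dense set of $\phi\in C^1(B)$. Fix such a $\phi$ with $\|\nabla\phi\|_\infty<1$.

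The extremum defining $a_y^B(\phi)$ is attained at a unique point $z_y$, because each extremal point gives a supergradient or a subgradient. The set $\Theta\cap\partial U^\pm(a^B(\phi))$ is nonempty. For each $\theta$ in it, $\sum_y\theta_y\delta_{z_y}$ is a supergradient of $\Psi^\pm$ at $\phi$. This measure therefore equals the derivative, which we call $\Lambda^\pm$. Both $\Lambda^+$ and $\Lambda^-$ have total mass $-\bar m$.

We claim that for every partition $\{z_y:y\in Y\}=Z_0\cup Z_1$,

$$
\Lambda^+(Z_1)-\Lambda^-(Z_1)\le1. \tag{13}
$$

Suppose not. Then both parts are nonempty, and there are an integer $k$ and $\beta>0$ with

$$
\Lambda^-(Z_1)+k<0,\qquad\Lambda^+(Z_1)+k>\beta. \tag{14}
$$

We construct a regular configuration for which $\Gamma_n\not\to0$.

*Two rigid sets.* Choose a simple polygonal arc in $B$ that visits all points of $Z_0$ and then all points of $Z_1$. Fix a point of the arc between the two groups, and delete an open subarc of small length $\epsilon$ around it. This leaves disjoint arcs $I_0\supset Z_0$ and $I_1\supset Z_1$. The distance from $Z_i$ to $I_{1-i}$ is bounded below independently of $\epsilon$.

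Apply Lemma 1 to each arc with a sufficiently small $\delta\le\epsilon$. We obtain finite sets $S_i\subset I_i$, containing $Z_i$ and the endpoints of $I_i$, and a function $g$ on $S_0\cup S_1$. Since $\operatorname{Lip}\phi<1$, there is $\gamma\in(0,\epsilon)$ such that $|g(x)-g(x')|\le|x-x'|-2\gamma$ for $x\in S_1$ and $x'\in S_0$. Extend $g$ to a 1-Lipschitz function on $B$.

Let $\tilde S_i$ be the closed $\kappa$-neighborhood of $S_i$ in $B$, where $\kappa\le\gamma/16$, and put $\tilde S=\tilde S_0\cup\tilde S_1$. Then

$$
|g(x)-g(x')|\le|x-x'|-\gamma,\qquad x\in\tilde S_1,\ x'\in\tilde S_0. \tag{15}
$$

*The configuration.* Let $\nu=\sum(\delta_x-\delta_{x'})$, summed over the $g$-tight pairs $(x,x')$ within $S_0$ and within $S_1$. Pick $x_i\in S_i$ and a large integer $M$, and consider

$$
\zeta_0=M\nu+k(\delta_{x_1}-\delta_{x_0})+\bar m\,\delta_{x_0}.
$$

This measure can be assembled from the available types of points. A point of type $1$ has mass $+1$. One point of each donor type together have mass $-1$. The original points of $B$ have total mass $\bar m$.

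Moving each point by less than $\kappa$, we obtain a regular configuration $\zeta$. It does not depend on $n$, it has total mass $\bar m$, and $\zeta(\tilde S_1)=k$.

*The optimal potentials.* Let $(f,\pi)$ be optimal for $\xi_{\rm out}+\zeta$, for either sign. Compare $f$ with $g+f(x_0)-g(x_0)$ in (12). If $\kappa$ is small enough given $M$, then

$$
M\langle g-f,\nu\rangle\le2R(|Y|+|k|)+1 .
$$

Each tight pair contributes a nonnegative amount to $\langle g-f,\nu\rangle$, and these pairs connect $S_i$. Thus $\operatorname{osc}_{S_i}(f-g)\le\langle g-f,\nu\rangle$. For $M$ large, independently of $n$, there are therefore constants $c_0,c_1$ with

$$
|f-g-c_i|\le\gamma/4\quad\text{on }\tilde S_i. \tag{16}
$$

Since $\operatorname{dist}(S_0,S_1)\le\epsilon$, we have $|c_1-c_0|=O(\epsilon)$, and so $f-c_0=\phi+O(\epsilon)$ on $\tilde S$. As $\tilde S$ contains every $z_y$,

$$
a^{\tilde S}(f)-c_0=a^B(\phi)+O(\epsilon). \tag{17}
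$$

*The optimal plans.* If an edge joins $y\in Y$ to $z\in B$, then $z$ attains $a_y^{\tilde S}(f)$, so it attains $a_y^B(\phi)$ up to $O(\epsilon)$. By uniqueness of $z_y$, for small $\epsilon$ we have $z\in\tilde S_1$ if and only if $z_y\in Z_1$. By conservation of mass, the net weight sent from $\tilde S_1$ to $\tilde S_0$ is

$$
k+\sum_{y:\,z_y\in Z_1}\theta_y(\pi).
$$

By (11) and (17), all limit points of $\theta(\pi)$ as $n\to\infty$ and $\epsilon\to0$ lie in $\Theta\cap\partial U^\pm(a^B(\phi))$. Now fix $\epsilon$ small. By (14), for all large $n$, the plan $\pi_n^+$ for this configuration sends weight at least $\beta$ from $\tilde S_1$ to $\tilde S_0$, while $\pi_n^-$ has an edge from $\tilde S_0$ to $\tilde S_1$.

The latter edge is tight for $f_n^-$. By (15) and (16), the constants for $f_n^-$ satisfy $c_1-c_0\le-\gamma/2$. Using (15) and (16) again,

$$
f_n^-(x)-f_n^-(x')\le|x-x'|-\gamma,\qquad x\in\tilde S_1,\ x'\in\tilde S_0 .
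$$

Hence $\Gamma_n\ge\beta\gamma$ for all large $n$ in the subsequence. This contradicts regularity and proves (13).

**Step 5: The oscillation bound.** The measure $\Lambda^+-\Lambda^-$ has total mass zero, and by (13) its positive part has mass at most one. Thus $|\langle\chi,\Lambda^+-\Lambda^-\rangle|\le\operatorname{osc}\chi$ for every continuous $\chi$.

Let $\phi_0,\phi_1\in C^1(B)$ have Lipschitz constants below $1$, and put $\chi=\phi_1-\phi_0$. For almost every $s\in(0,1)$, both functions $s\mapsto\Psi^\pm(\phi_0+s\chi)$ are differentiable. Approximate $\phi_0+s\chi$ by the differentiability points of Step 4. By concavity, the derivatives in the direction $\chi$ converge.

The derivative of the difference is therefore at most $\operatorname{osc}\chi\le2R$ in absolute value. Integration and uniform approximation show that $\Psi^+-\Psi^-$ has oscillation at most $2R$ on $\operatorname{Lip}_1(B)$.

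Put $\Delta_n=T_n^+(\xi|_{Q_n})-T_n^-(\xi|_{Q_n})$. Let $O_n$ be the oscillation of $\Delta_n$ when the points of $B$ are moved within $B$, with their types fixed. By (12), $O_n$ is at most the oscillation of $\Psi_n^+-\Psi_n^-$ on $\operatorname{Lip}_1(B)$. This difference is invariant under adding constants to its argument, and it converges uniformly up to an additive constant.

Since the subsequence in Step 4 was arbitrary, $\limsup_nO_n1_{G_{n,r}}\le2R$ almost surely. The function $\Delta_n$ is 2-Lipschitz in each point, so $O_n$ is always at most $2R$ times the number of points in $B$. Using (10), we conclude that

$$
\limsup_{n\to\infty}\,(\mathbb EO_n^2)^{1/2}\le2R. \tag{18}
$$

**Step 6: The contradiction.** Divide $Q_n$ into cells of side $\ell$. In each cell, select a maximizer for $V_0$ by the same measurable rule, and let $w$ be the sum of these maximizers. By (8), (9) and the choice of $\ell$,

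$$
\mathbb E\operatorname{sl}(\pi_n^\pm,w)\le(c/4+o(1))|Q_n| .
$$

The function $T_n^\pm$ is almost surely differentiable in the positions of the atoms. The cost of $\pi_n^\pm$, with its weights and boundary endpoints held fixed, is a locally smooth majorant that touches it. Their gradients therefore agree. Since $w=0$ on $\partial Q_n$,

$$
\sum_zw(z)\nabla_zT_n^\pm=\sum(\pi_n^\pm)_{xy}\frac{x-y}{|x-y|}\{w(x)-w(y)\},
$$

where $z$ runs over the atoms. The right side differs from $\operatorname{flux}\pi_n^\pm$ by a vector of norm at most $\operatorname{sl}(\pi_n^\pm,w)$. By (9),

$$
\mathbb E\sum_{z\in B}w(z)\,e\cdot\nabla_z\Delta_n\ge(3c/2-o(1))|B|. \tag{19}
$$

Label the points of each type in each cell in random order. Given the counts, the positions are independent and uniform. The values $w(z)$ are bounded functions of the positions in their own cell.

Approximate them by smooth functions $\tilde w_z$ that have compact support in the open product of cells and vanish for all but finitely many count vectors. Choose these so that, in each cell,

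$$
\mathbb E\sum_z|w(z)-\tilde w_z|\le c\ell^d/4 .
$$

We use the same approximation in every cell, and it does not depend on $K$ or $n$. Since $|\nabla_z\Delta_n|\le2$, inequality (19) holds with $\tilde w_z$ in place of $w(z)$ and $c$ in place of $3c/2$.

For the $K^d$ cells of $B$, put $X_i=\sum_{z\in\text{cell }i}e\cdot\nabla_z\tilde w_z$. These variables are bounded and i.i.d., and they have mean zero given the counts.

Condition on the counts, the exterior and the placement, and integrate by parts in the positions. Subtracting the conditional mean of $\Delta_n$ does not change the result. Hence

$$
(c-o(1))(K\ell)^d\le-\mathbb E\Big[\Delta_n\sum_iX_i\Big]\le\mathbb E\Big[O_n\Big|\sum_iX_i\Big|\Big].
$$

Cauchy–Schwarz and (18) give

$$
c(K\ell)^d\le2\sqrt d\,\ell\,(\mathbb EX_1^2)^{1/2}\,K^{1+d/2}.
$$

Since $d\ge3$, this is false for large $K$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

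### D.1 Proof of Theorem 3 (Exact Rates)

**Step 1: Convergence.** The function $\Phi$ is finite and convex. Since $\mathcal E\ge0$, we have $\Phi(h)\ge\|P_h\|$. Also $|b\cdot h|\le\|P_h\|/\eta_0$. Hence $\Phi(h)+\eta\,b\cdot h$ is coercive, and $\mathcal M_\eta$ is nonempty, compact and convex.

For $\lambda=\lambda^0+N^{-1/d}h$,

$$
N^{1/d}\{\hat{\mathcal Q}_N(\lambda)-\eta_N\,b\cdot\lambda^0\}
=\Phi_N(h)+\eta_N\,b\cdot h+\eta_NN^{1/d}\,\mathrm{KL}(\lambda\,|\,\lambda^0).
$$

The last term is nonnegative and tends to zero uniformly for bounded $h$. Uniformly on $H$,

$$
\Phi_N(h)\ge\|\hat P_h\|-\Phi_N(0)\ge(1-o_P(1))\|P_h\|-O_P(1).
$$

Comparison with $h=0$ shows that $\hat h_N=N^{1/d}(\hat\lambda_N-\lambda^0)$ is $O_P(1)$. Every bounded subset of $H$ is eventually feasible, because $\lambda^0$ is interior. Theorem 2 now gives $\operatorname{dist}(\hat h_N,\mathcal M_\eta)\to0$ in probability.

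**Step 2: Part (i).** We have $\Phi(0)=\mathcal E(0)$. Let $h\ne0$. By Assumption 2, some $f\in\mathcal F^\circ$ satisfies $\langle f,P_h\rangle<0$. For $0<t<1$, concavity gives

$$
0\le\frac{\sigma(p,0)-\sigma(p,t\nabla f)}t\le\sigma(p,0)\le C|p|^{1-1/d},
$$

and the right side is integrable. By Proposition 1(b) and dominated convergence, $\mathcal E(tf)=\mathcal E(0)+o(t)$. For small $t$,

$$
\Phi(h)\ge\mathcal E(tf)-t\langle f,P_h\rangle>\Phi(0).
$$

Thus $0$ is the unique minimizer of $\Phi$. In case (i), $\eta\,b\cdot h$ vanishes on $H$, so $\mathcal M_\eta=\{0\}$.

**Step 3: Part (ii).** Let $0\ne h_n\to0$, and let $f_n\in\mathcal F^\circ$ attain $\Phi(h_n)$ up to $|h_n|^2$. Since $\Phi(h_n)\ge\mathcal E(0)$, we have $\mathcal E(f_n)\to\mathcal E(0)$. Proposition 1(a) gives

$$
\int_\Omega c(p(x))\,|\nabla f_n(x)|^2\,dx\to0 .
$$

Every locally uniform limit of a subsequence of $(f_n)$ is therefore constant on the connected set $\Omega$. By compactness and dominated convergence, $\langle f_n,P_j-P_k\rangle\to0$ for all donors $j,k$. Hence

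$$
0\le\Phi(h_n)-\Phi(0)\le|\langle f_n,P_{h_n}\rangle|+|h_n|^2=o(|h_n|).
$$

So $\Phi$ has derivative zero at $0$. In case (ii), the linear form $\eta\,b\cdot h$ is nonzero on $H$. Thus $\min_h\{\Phi(h)+\eta\,b\cdot h\}=\Phi(0)-\delta$ for some $\delta>0$. Since $\Phi\ge\Phi(0)$, every $h\in\mathcal M_\eta$ satisfies $b\cdot h\le-\delta/\eta$. Step 1 gives the stated bounds.

**Step 4: Part (iii).** The function $\eta\mapsto\min_h\{\Phi(h)+\eta\,b\cdot h\}$ is concave on $(0,\eta_0)$, so it is differentiable outside a countable set. For each $h\in\mathcal M_\eta$, the number $b\cdot h$ is a supergradient. At a point of differentiability, $b\cdot h$ is therefore constant on $\mathcal M_\eta$. When $J=2$, this number determines $h$. ∎

### D.2 Proof of Corollary 1 (Counterfactual Means)

For bounded $\varphi$,

$$
e_N(\varphi)=\sum_j(\bar\lambda_{N,j}-\lambda_j^0)\langle\varphi,P_{jt}\rangle+O_P(N^{-1/2}).
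$$

Case (i) follows at once. In case (ii), averaging the last inequality of Theorem 3(ii) over periods gives $b\cdot(\bar\lambda_N-\lambda^0)\le-cN^{-1/d}$ with probability tending to one.

Affinely independent probability measures are linearly independent, and bounded Lipschitz functions separate finite signed measures. Hence some bounded Lipschitz $\varphi$ satisfies $\langle\varphi,P_{jt}\rangle=b_j$ for every donor. Since $N^{-1/2}=o(N^{-1/d})$, this $\varphi$ has the stated property. ∎
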